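# Every Sample Has a Simplest Explanation

Claude

*Autonomous unpublished manuscript*

In this paper, A) we compare our results with those of Valiant and Valiant [2], who estimate the unseen part of a distribution by the plausible histogram of smallest support; B) we describe a family of competing forms of Occam's razor; C) we prove that, when plausibility is defined by a confidence band, all these razors select exactly the same histogram, that this histogram supplies its own two-sided error bars, and that on every distribution it certifies essentially as much diversity as any label-invariant method can, up to a constant factor in sample size; and D) we compute it in closed form for Zipf's law, where the constant factor disappears. We assume no bound on the support size or on the smallest probability.

## A Comparison with [2] and other work

Our approach differs from that of [2] in three ways. The first is the constraint. The linear program of [2] bounds a weighted sum of errors in the fingerprint entries $\mathcal F_j$. We keep the scale $\sqrt{\mathcal F_j}$, but constrain each tail count $\sum_{i\ge j}\mathcal F_i$ separately, and we drop the normalization. Our theorems concern this modified program.

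The second is the guarantee. The bounds of [1, 2] are worst-case over supports of size at most $n$ and begin at order $n/\log n$ samples, so a user who does not know $n$ cannot tell whether they apply. Theorem 1 holds at every sample size, and its error bars are read off the output.

The third is the objective. Section B of the Addendum to [2] reports that minimizing entropy performs almost exactly like minimizing support size. Theorem 1 gives an exact form of this observation.

Linear programming bounds for the unseen go back to Efron and Thisted [3]. The closest procedure to ours is that of Mao and Lindsay [4], who obtain a lower confidence limit for the number of classes by minimizing over a Kolmogorov ball, following Donoho's one-sided inference [5]. When moments are known *exactly*, it is classical that one quadrature rule solves many extremal problems and interlaces all competing measures [6, 7]; this is applied to unseen species in [4, 8, 9]. Krein and Nudelman [7] also study moments ranging over a box. Our proof of Theorem 1 uses the zero-counting method of that theory. A statistical band typically extends outside the moment cone, so the relevant constraints are not known in advance, and we find them by duality. The result resembles the simultaneous minimality of the taut string [10].

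The later optimality theory for entropy and unseen species [11–14] is minimax, as is the power-law analysis of [15]. Ferreira Pinto and Harms [16] give assumption-free lower bounds on support size, measured against the effective support size. Theorem 2 instead competes with every valid label-invariant procedure on each distribution, for all diversity measures at once. It also bears on the question of Blanc, Canonne and Waingarten [17] about instance-optimal testing of high entropy.

## B Robustness to changing the razor

Throughout, $k\ge2$ is the sample size, $\mathcal F_j$ is the number of elements seen exactly $j$ times, and $\mathcal T_j=\sum_{i\ge j}\mathcal F_i$. Let $\mathrm{poi}(y,j)=e^{-y}y^j/j!$ and $G_j(y)=\sum_{i\ge j}\mathrm{poi}(y,i)$, so that $G_j'(y)=\mathrm{poi}(y,j-1)$.

**Definition 1.** A *histogram* is a nonnegative measure $h$ on $(0,1]$ with $\int x\,dh<\infty$. We identify a distribution $p$ with the histogram having a unit atom at each nonzero $p_i$. The *support size* is $|h|=h(0,1]$. For $j\ge1$ and $t\ge0$, put

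$$F_j(h)=\int \mathrm{poi}(kx,j)\,dh,\qquad T_j(h)=\int G_j(kx)\,dh,\qquad S_h(t)=\int(1-e^{-tx})\,dh,$$

with $S_h(\infty)=|h|$.

For a Poisson sample of mean size $t$, the *accumulation curve* $S_p(t)$ is the expected number of distinct elements, and $S_p'(t)$ is the expected missing mass. The curve up to time $k$ can be estimated by subsampling. A razor is a way of scoring the rest of it.

**Definition 2.** A *diversity measure* is a functional $\pi(h)=\int S_h(t)\,dw(t)$, where $w$ is a nonzero finite positive measure on $(k,\infty]$.

**Example 3.** Support size is a diversity measure, as is the expected number of species at any future time. So is the part $t>k$ of the power sum

$$\sum_i p_i^a=\frac a{\Gamma(1-a)}\int_0^\infty S_p(t)\,t^{-1-a}\,dt,\qquad 0<a<1.$$

Entropy is a diversity measure plus a term that is easy to estimate. Let $\gamma$ be Euler's constant and $\mathsf H_j$ the $j$th harmonic number, and set

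$$\pi_H(h)=\int_k^\infty \frac{S_h(t)}{t^2}\,dt,\qquad f(x)=\int_0^k\frac{1-e^{-tx}-tx}{t^2}\,dt,$$

$$Y=\log k+\gamma-1-\frac1k\sum_j j(\mathsf H_j-1)\mathcal F_j .$$

**Fact 4.** *We have $H(p)=H_0(p)+\pi_H(p)$, where $H_0(p)=\log k+\gamma-1+\sum_i f(p_i)$. Moreover $\mathbb E|Y-H_0(p)|=O(\log k/\sqrt k)$.*

*Proof.* The function $f(x)+\int_k^\infty(1-e^{-tx})t^{-2}dt$ vanishes at $0$ and has derivative $-\gamma-\log kx$. This gives the identity.

Since $\int_0^1(1-(1-s)^j-js)s^{-2}ds=-j(\mathsf H_j-1)$, the statistic $Y$ is unbiased for a sample of size $\mathrm{Poi}(k)$. Adding one draw to a sample of size $N$ changes $Y$ by at most $\mathsf H_N/k$. For exactly $k$ draws, this bounds both the bias and, by the Efron–Stein inequality, the standard deviation by $O(\log k/\sqrt k)$. ∎

## C Proof of the main theorems

### C.1 The algorithm and its guarantees

A *band* is a list of bounded intervals $[L_j,U_j]$, $j=1,\dots,D$. The set $X$ is either $(0,1]$ or a finite subset of it.

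> **Linear Program 1.** Minimize $|h|$ subject to:
> - $h$ is a histogram supported on $X$;
> - $L_j\le T_j(h)\le U_j$ for $j=1,\dots,D$.

Feasible histograms are called *plausible*.

> **Algorithm 1.** SIMPLEST HISTOGRAM
>
> **Input:** a $k$-sample fingerprint, $\delta\in(0,1)$, and either $X=(0,1]$ or $X=\{1/k^2,2/k^2,\dots,1\}$.
> - For $j\le k$, put $z_j=\sqrt{j^3/\delta}$ and $s_j=2z_j\sqrt{\mathcal F_j}+14z_j^2$.
> - Solve Linear Program 1 with the band $[\mathcal T_j-s_j,\mathcal T_j+s_j]$, $j\le k$.
>
> **Output:** the solution $\hat h$ and the entropy estimate $\hat H=Y+\pi_H(\hat h)$.

With the finite mesh, the program has polynomial size. The widths $s_j$ are chosen for ease of proof; Theorem 1 applies to any band.

**Theorem 1.** *Suppose some plausible histogram has finite support size. Then Linear Program 1 has a unique solution $\hat h$, which consists of finitely many atoms $x_1<\dots<x_d$. Every other plausible histogram $h$ satisfies the following.*

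*(a) $S_{\hat h}(t)<S_h(t)$ for all $t\in(k,\infty]$, and $S'_{\hat h}(t)\le S'_h(t)$ for all $t\ge k$. In particular, $\hat h$ is the unique plausible minimizer of every diversity measure.*

*(b) Let $X=(0,1]$, and put $x_0=0$ and $n_l=\hat h[x_l,1]$. Then for $l=1,\dots,d$,*

$$h(x_{l-1},1]>n_l,\qquad\text{and}\qquad n_l>h[x_l,1]\ \text{ if } x_l<1 .$$

Part (b) says that every plausible rank–frequency curve crosses every step of the staircase $\hat h$. Put $x_{d+1}=1$ and $n_{d+1}=0$, and let $p_{(i)}$ be the $i$th largest probability of a plausible distribution. Then

$$x_{l-1}<p_{(i)}\le x_{l+1}\qquad\text{whenever } n_{l+1}<i\le n_l. \tag{1}$$

Thus the estimate $x_l$ for a rank has the two neighboring atoms as its confidence limits. For Algorithm 1 these intervals hold simultaneously with probability $1-\delta$, including at ranks beyond the number of elements seen.

Part (a) makes $\pi(\hat h)$ a lower confidence bound for every diversity measure $\pi$ at once. The next theorem shows that these bounds are essentially the best possible.

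**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $p$ be any distribution on a countable domain, with $m:=S_p(k)\ge C^2$. There is a random distribution $q$, whose law depends only on $p,k,\delta$, such that:*

*(a) The fingerprints of $\lfloor k/C\rfloor$ draws from $p$ and from $q$ (averaged over $q$) are within $\delta$ in total variation.*

*(b) With probability at least $1-2\delta$ over $k$ draws from $p$, the output of Algorithm 1 satisfies, for every realization of $q$ and all $t\in[k,\infty]$,*

$$\frac{S_q(t)}{1+C/\sqrt m}\le S_{\hat h}(t)\le S_p(t),\qquad H(q)-\frac{C\log k}{\sqrt k}\le\hat H\le H(p)+\frac{C\log k}{\sqrt k}.$$

To read this as optimality, let $A$ be any function of the fingerprint of $\lfloor k/C\rfloor$ draws that is a lower bound for $\pi$ with probability $1-\delta$ under every distribution. It may be tailored to $p$ and $\pi$. By (a), under $p$ we have $A\le\sup_q\pi(q)$ with probability $1-2\delta$, where the supremum is over realizations of $q$. By (b), this supremum is at most $(1+C/\sqrt m)\pi(\hat h)$. The same argument applies to entropy.

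Worst-case guarantees also follow. Suppose $|p|\le n$ and $\delta<1/3$, so that $|q|\le2n$. If some estimator has error $\epsilon$ with probability $2/3$ on all supports of size at most $2n$, using $k/C$ draws, then some realization has $H(q)\ge H(p)-2\epsilon$. Hence $|\hat H-H(p)|\le2\epsilon+C\log k/\sqrt k$ on the event in (b). In particular, $\hat H$ inherits the $n/\log n$ bound of [1, 2].

### C.2 Outline of the proof

The proof has three parts. We first show that the band usually contains the true histogram. This is the only step of the analysis of $\hat h$ that involves the randomness of its sample.

Next, duality shows that $\hat h$ touches the band alternately from below and above, about twice per atom. A version of Descartes' rule of signs turns these same contacts into an optimality certificate for every other razor. It also forces the interlacing in Theorem 1(b).

Finally, we build $q$ by replacing the elements of $p$ that are likely to be missed with those of a simplest histogram. The inequality between derivatives in Theorem 1(a) makes this one replacement work for all $t$.

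### C.3 The truth is plausible

**Definition 5.** A sample is *faithful* if $|\mathcal T_j-\mathbb E\mathcal T_j|^2\le j(j+1)\operatorname{Var}(\mathcal T_j)/\delta$ for all $j\ge1$.

By Chebyshev's inequality, a sample is faithful with probability at least $1-\delta$.

**Lemma 6.** *For a faithful sample, $p$ lies in the band of Algorithm 1. So does a histogram $\bar h$ on the finite mesh with $|\bar h|\le k^2$ and $S_{\bar h}\le S_p$. Every $h$ in the band satisfies*

$$|T_j(h)-T_j(p)|\le \frac{60}{\delta}\,j^3\big(\sqrt{F_j(p)}+1\big)\qquad(j\le k). \tag{2}$$

*Any $h$ satisfying (2) satisfies it for all $j\ge1$, with $121$ in place of $60$.*

*Proof.* Let $\beta_a$ be the mass function of a binomial variable $B$. Log-concavity gives $\beta_a\beta_b\le\beta_j\beta_{a+b-j}$ for $a\le j\le b$. Summing,

$$\Pr[B\le j]\Pr[B\ge j]\le(j+1)\beta_j.$$

Multinomial counts are negatively associated. So, writing $E_j=\mathbb E\mathcal F_j$, both $\mathcal T_j$ and $\mathcal T_{j+1}$ have variance at most $(j+1)E_j$. In a faithful sample they deviate from their means by at most $2z_j\sqrt{E_j}$ and $4z_j\sqrt{E_j}$, respectively. Hence $|\sqrt{\mathcal F_j}-\sqrt{E_j}|\le6z_j$.

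The laws $\mathrm{Bin}(k,x)$ and $\mathrm{Poi}(kx)$ are within $x$ in total variation [18]. Thus $|\mathbb E\mathcal T_j-T_j(p)|\le1$ and $|E_j-F_j(p)|\le1$. It follows that

$$|\mathcal T_j-T_j(p)|\le s_j-1,\qquad s_j\le2z_j\sqrt{F_j(p)}+28z_j^2 .$$

This proves the first claim and (2). For $j>k$, use $0\le T_j\le T_k$ and $F_k(p)\le T_k(p)\le1$.

Now round each $p_i$ randomly to an adjacent multiple of $1/k^2$, possibly zero, preserving its mean. Let $\bar h$ be the expected histogram. It has total probability mass $1$, so $|\bar h|\le k^2$, and Jensen's inequality gives $S_{\bar h}\le S_p$. The $i$th rounding has variance at most $p_i/k^2$, and $|G_j''|\le1$. So each $T_j$ changes by at most $1/2$. ∎

### C.4 Alternating contacts imply minimality

The first lemma finds the contacts.

**Lemma 7.** *Under the hypothesis of Theorem 1, a minimizer exists. For any minimizer $\hat h$ there are $r\ge0$, points $\xi_1\le\dots\le\xi_r$ in $(0,1]$, and indices $j_1<\dots<j_r$ such that:*

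- *$\Pi(x)=\prod_i(\xi_i-x)$ is nonnegative on $X$ and vanishes on the support of $\hat h$;*
- *$T_{j_l}(\hat h)=L_{j_l}$ for odd $l$, and $T_{j_l}(\hat h)=U_{j_l}$ for even $l$.*

*Proof.* A minimizing sequence has a weak limit point on $[0,1]$. Discarding any atom at $0$ gives a minimizer.

Write $T=(T_1,\dots,T_D)$. The convex cone of vectors $(T(h),|h|)$, for $h$ of finite support size on $X$, is disjoint from $\prod_j[L_j,U_j]\times(-\infty,|\hat h|)$. Separating these sets gives $(b_0,\dots,b_D)\ne0$ such that

$$u(x):=b_0-\sum_{j\ge1}b_jG_j(kx)\ge0\quad\text{on }X,$$

and $b_0|\hat h|\le\sum_{j\ge1}b_jy_j$ for every $y$ in the band. Taking $y=T(\hat h)$ shows that $u=0$ on the support of $\hat h$, and that $T(\hat h)$ minimizes $\sum b_jy_j$ over the band. So $T_j(\hat h)=L_j$ when $b_j>0$, and $T_j(\hat h)=U_j$ when $b_j<0$.

The function $u$ is entire and not identically zero. We may take it to be positive just to the right of $0$. This is automatic if $X=(0,1]$, and for finite $X$ linear programming duality allows $b_0=1$. Let $\xi_1,\dots,\xi_r$ be the zeros of $u$ in $(0,1]$, with multiplicity. Then $u$ and $\Pi$ have the same sign on $(0,1]$, which proves the first item.

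Suppose $r\ge1$. The polynomial

$$-e^{kx}u'(x)/k=\sum_{j\ge1}b_j\frac{(kx)^{j-1}}{(j-1)!}$$

has at least $r-1$ zeros in $[\xi_1,1]$ by Rolle's theorem, and is positive somewhere in $(0,\xi_1)$. If its lowest nonzero coefficient is negative, it has a further zero in $(0,\xi_1)$. In either case, Descartes' rule shows that $b_1,\dots,b_D$ contains $r$ terms with signs $+,-,+,\dots$. Take $j_1,\dots,j_r$ to be their indices. ∎

The second lemma is of a classical kind [6]. It says that a decaying exponential behaves like the lowest power in Descartes' rule. Call $\varphi$ *strictly completely monotone* if $(-1)^n\varphi^{(n)}>0$ on $(0,\infty)$ for all $n\ge0$.

**Lemma 8.** *Let $\varphi$ be strictly completely monotone, let $0\le e_1<\dots<e_r$ be integers, and let $P(y)=c_0\varphi(y)+\sum_{l=1}^rc_ly^{e_l}$, with coefficients not all zero. Then $P$ has at most $r$ positive zeros, counted with multiplicity. If it has exactly $r$, then $c_0,\dots,c_r$ are nonzero and alternate in sign, and $P$ has the sign of $c_0$ before its first zero.*

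*Proof.* We induct on $r$; the case $r=0$ is clear. Division by $y^{e_1}$ preserves strict complete monotonicity, so assume $e_1=0$. Unless $P$ is a nonzero constant, the induction hypothesis applies to

$$-P'=c_0(-\varphi')-\sum_{l\ge2}c_le_ly^{e_l-1}.$$

Rolle's theorem then gives at most $r$ zeros.

If there are $r$, then $P'$ has exactly $r-1$ zeros, none before the first zero of $P$. By induction $c_0\ne0$; say $c_0>0$. Also by induction, $(-1)^lc_l>0$ for $l\ge2$, and $P$ decreases up to its first zero, so it is positive there. Finally, if $c_1\ge0$, then $c_0\varphi+c_1$ is strictly completely monotone and $P$ has at most $r-1$ zeros. So $c_1<0$. ∎

*Proof of Theorem 1.* Let $\hat h$ be a minimizer. It has finitely many atoms by Lemma 7. Let $h\ne\hat h$ be plausible, and put $\omega=h-\hat h$ and $\Delta=S_h-S_{\hat h}$. Lemma 7 gives

$$(-1)^{l-1}T_{j_l}(\omega)\ge0,\qquad l=1,\dots,r. \tag{3}$$

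Also, any integrable function with the same sign as $\Pi$ has a nonnegative integral against $\omega$, since it is nonnegative on $X$ and vanishes on the support of $\hat h$.

**Part (a).** Fix a finite $t>k$ and put $s=t/k-1$. By linear algebra, some nontrivial combination

$$v(y)=c_0\big(1-e^{-(1+s)y}\big)+\sum_{l=1}^rc_lG_{j_l}(y)$$

vanishes at $k\xi_1,\dots,k\xi_r$, with multiplicity. Since $v(0)=0$, the function $e^yv'(y)$ has at least as many positive zeros as $v$. It has the form in Lemma 8, with $\varphi(y)=e^{-sy}$. So $v$ has no other positive zeros. Normalizing $c_0=1$, we get $(-1)^lc_l>0$, and $v(kx)$ has the sign of $\Pi(x)$. By (3),

$$0\le\int v(kx)\,d\omega=\Delta(t)+\sum_lc_lT_{j_l}(\omega)\le\Delta(t).$$

Next put $j_{r+1}=\infty$. By (3), $(-1)^{l-1}\sum_{j_l\le i<j_{l+1}}F_i(\omega)\ge0$ for each $l$. Hence there are $1\le i_1<\dots<i_r$ with $(-1)^{l-1}F_{i_l}(\omega)\ge0$. Lemma 8 now gives $P(y)=e^{-sy}+\sum_lc_l'y^{i_l-1}$ with $(-1)^lc_l'>0$, such that $P(kx)$ has the sign of $\Pi(x)$. Thus

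$$0\le\int xe^{-kx}P(kx)\,d\omega=\Delta'(t)+\sum_lc_l'\,\frac{i_l!}{k}F_{i_l}(\omega)\le\Delta'(t).$$

So $\Delta$ is nonnegative and nondecreasing on $[k,\infty)$. If $\Delta(t)=0$ for some $t>k$, then $\Delta'$ vanishes on $[k,t]$. But $\Delta'$ is the Laplace transform of the finite signed measure $x\,d\omega$, so $\omega=0$, a contradiction. This proves (a), and with it uniqueness.

**Part (b).** Let $W(x)=\omega(x,1]$, so that

$$T_j(\omega)=\int_0^1k\,\mathrm{poi}(kx,j-1)\,W(x)\,dx. \tag{4}$$

The function $W$ is nonincreasing except for upward jumps at $x_1,\dots,x_d$. So $(0,1)$ splits into finitely many blocks of alternating sign, on each of which $W$ has one weak sign and is not almost everywhere zero. Let $n\ge1$ be the number of blocks.

We claim that at least $r$ blocks remain after discarding the first block if it is negative. Suppose not. If the first block is negative, then $n\le r$, and we choose the indices $j_1,\dots,j_n$. If it is positive, then $n\le r-1$, and we choose $j_2,\dots,j_{n+1}$. By (3), for the $i$th chosen index $j$, the number $T_j(\omega)$ is zero or opposite in sign to the $i$th block.

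Take a nonzero combination $Q$ of the monomials $x^{j-1}$, over the chosen indices, that vanishes at the $n-1$ block boundaries. By Descartes' rule these are its only positive zeros, they are simple, and its coefficients alternate. Choose its sign so that $QW\ge0$. Its $i$th coefficient then has the sign of the $i$th block. So (4) gives $\int e^{-kx}QW\,dx\le0$. This integral is positive, and the contradiction proves the claim.

Since $\Pi\ge0$ on $(0,1]$, each atom below $1$ is a multiple zero of $\Pi$. Hence $r\ge2d$ if $x_d<1$, and $r\ge2d-1$ otherwise. By the claim there are points $a_1<b_1<a_2<\dots<a_d<b_d$, none an atom of $\hat h$, with $W(a_l)>0>W(b_l)$. We omit $b_d$ if $x_d=1$.

Each interval $(b_l,a_{l+1})$ contains an atom of $\hat h$. Another atom lies beyond the last point, because either $W(b_d)<0$ or $x_d=1$. This accounts for all $d$ atoms, so $a_l$ and $b_l$ lie in $(x_{l-1},x_l)$. Therefore

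$$h(x_{l-1},1]\ge h(a_l,1]>n_l>h(b_l,1]\ge h[x_l,1],$$

with the last two inequalities omitted if $x_l=1$. ∎

The comparisons used only (3) and the sign of $\Pi$. This gives a certificate that can be checked without solving the program exactly.

**Proposition 9.** *Let $g$ consist of $d$ atoms in $(0,1)$. Suppose there are $j_1<\dots<j_{2d}$ with $T_{j_l}(g)\le L_{j_l}$ for odd $l$ and $T_{j_l}(g)\ge U_{j_l}$ for even $l$. Then the inequalities of Theorem 1 hold with $g$ in place of $\hat h$, for every plausible $h\ne g$.*

### C.5 A simple distribution imitates the truth

We use two facts about Poisson vectors. First, vectors of independent Poisson variables with means $(\mu_j)$ and $(\mu_j')$ are within

$$\Big(\sum_j\big(\sqrt{\mu_j}-\sqrt{\mu_j'}\big)^2\Big)^{1/2} \tag{5}$$

in total variation, by the usual Hellinger bound.

The second is a theorem of Roos [19], which was brought to the study of fingerprints in [20]. Consider a sum of independent vectors, the $i$th equal to the basis vector $\mathbf e_j$ with probability $\rho_{ij}$ and otherwise zero. Its total variation distance from the independent Poisson vector with the same means is

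$$O\Big(\sum_j\frac{\sum_i\rho_{ij}^2}{\sum_i\rho_{ij}}\Big). \tag{6}$$

The constant is absolute, so the bound extends to countable index sets when $\sum_{i,j}\rho_{ij}<\infty$.

*Proof of Theorem 2.* Implied constants depend only on $\delta$. Let $g$ be the solution of Linear Program 1 for $X=(0,1]$ and the deterministic band (2). For a faithful sample, Lemma 6 and Theorem 1 give

$$S_g(t)\le S_{\hat h}(t)\le S_{\bar h}(t)\le S_p(t)\qquad(t\ge k). \tag{7}$$

Put $\omega=p-g$ and $\Delta=S_p-S_g$. By Theorem 1, $\Delta$ is nondecreasing on $[k,\infty)$. For $0<\beta<2$ we have

$$\Delta(\beta k)=\sum_{l\ge1}\beta(1-\beta)^{l-1}T_l(\omega),$$

and Lemma 6 gives $T_l(\omega)=O(l^3\sqrt m)$. Hence

$$\Delta^{(i)}(t)=O(\sqrt m/k^i)\qquad\text{for } k/4\le t\le3k/2,\ \ i=0,1,2. \tag{8}$$

In particular, $m/2\le S_g(k)\le m$ when $C$ is large.

Fix a small $\epsilon\le1/8$, and put $a=(\frac12-\epsilon)k$ and $\psi(x)=e^{-ax}$. Form a random list of weights $w$ as follows. Delete each element of $p$ independently with probability $\psi(p_i)$. Then add the points of an independent Poisson process with intensity $\psi\,dg$. Let $Z$ be the total weight and $q=w/Z$.

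**The fingerprints are close.** Give each element of weight $x$ an independent $\mathrm{Poi}(\epsilon kx)$ count. In the sample from $p$, let $V_i$ be the count of element $i$ if it is retained, and $0$ if it is deleted. Condition on all the $V_i$.

We have $\Pr[V_i=0]\ge e^{-\epsilon kp_i}$. So, given $V_i=0$, element $i$ is deleted and has count $j\ge1$ with probability

$$\rho_{ij}=\frac{\psi(p_i)\,\mathrm{poi}(\epsilon kp_i,j)}{\Pr[V_i=0]}\le e^{-kp_i/4}\frac{(\epsilon kp_i)^j}{j!}\le(4\epsilon)^j .$$

By (6), the fingerprint of the deleted elements is conditionally within $O(\epsilon)$ of a Poisson vector with means $\mu_j'=\sum_{i:V_i=0}\rho_{ij}$.

Write $F_j^*(h)=\int\mathrm{poi}(kx/2,j)\,dh$. Then $\mu_j'$ has mean $\mu_j=(2\epsilon)^jF_j^*(p)$ and variance at most $(4\epsilon)^j\mu_j$. By (5), replacing $\mu'$ with $\mu$ costs $O(\sqrt\epsilon)$ on average. So the fingerprint from $p$ is within $O(\sqrt\epsilon)$ of that of the retained elements plus an *independent* Poisson vector with means $\mu_j$. The fingerprint from $w$ has exactly this form, with means $(2\epsilon)^jF_j^*(g)$.

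To compare the means, let $B_{lj}=\binom lj2^{-l}$. Thinning and summation by parts give

$$F_j^*=\sum_lB_{lj}F_l=\sum_l(B_{lj}-B_{l-1,j})T_l .$$

Here $|B_{lj}-B_{l-1,j}|\le B_{lj}$. Also $\sum_lB_{lj}l^6=O(j^6)$, since $B_{lj}/2$ is a negative binomial law in $l$. Lemma 6 and Cauchy–Schwarz yield

$$|F_j^*(\omega)|=O(j^3)\big(\sqrt{F_j^*(p)}+1\big),\qquad\text{so}\qquad\big|\sqrt{F_j^*(p)}-\sqrt{F_j^*(g)}\big|=O(j^3).$$

By (5), the two Poissonized fingerprints are within $O(\sqrt\epsilon)$.

Now subsample $\lfloor k/C\rfloor\le\epsilon k/2$ draws from each. Too few draws are available with probability at most $4/(\epsilon k)$ under $p$, and at most $O(\sqrt\epsilon)$ more under $w$. Since $k\ge m\ge C^2$, taking $\epsilon$ small and then $C$ large makes the total distance at most $\delta/2$.

**The distribution $q$ is simple.** Let $N(x)$ count the weights exceeding $x$, and let $\theta=m^{-1/2}$. As $x$ decreases, $\exp(\theta N(x)-(e^\theta-1)\mathbb EN(x))$ is a nonnegative supermartingale. By the maximal inequality, with probability $1-\delta/4$,

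$$N(x)\le(1+\theta)\mathbb EN(x)+O(\sqrt m)\quad\text{for all }x.$$

Integrating against $te^{-tx}dx$ gives $S_w(t)\le(1+\theta)\mathbb ES_w(t)+O(\sqrt m)$ for all $t$. For $t\ge k$, the monotonicity of $\Delta$ and (8) give

$$\mathbb ES_w(t)=S_p(t)-\Delta(t+a)+\Delta(a)\le S_g(t)+O(\sqrt m).$$

As $S_g(t)\ge m/2$, we obtain $S_w(t)\le(1+O(m^{-1/2}))S_g(t)$.

It remains to control $Z$ and $H_0$. By (8), both $\mathbb EZ-1=-\Delta'(a)$ and

$$\mathbb E\sum_if(w_i)-\sum_if(p_i)=-\int_0^k\frac{\Delta(a+t)-\Delta(a)-t\Delta'(a)}{t^2}\,dt$$

are $O(\sqrt m/k)$. Since $|f(x)|\le kx^2/2$, we have $(x^2+f(x)^2)\psi(x)=O(k^{-2})(1-e^{-kx})$. So $Z$ and $\sum f(w_i)$ have variance $O(m/k^2)$. With probability $1-\delta/4$, they are therefore within $O(\sqrt m/k)$ of $1$ and $\sum f(p_i)$, respectively.

Condition $w$ on these two events. This changes its law by at most $\delta/2$, so (a) holds. By concavity,

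$$S_q(t)=S_w(t/Z)\le\max(1,1/Z)\,S_w(t)\le\big(1+O(m^{-1/2})\big)S_g(t).$$

With (7), this proves the first pair of inequalities in (b).

For entropy, $|f'|=O(\log k)$ on $[0,1]$ gives $|H_0(q)-H_0(p)|=O(\log k/\sqrt k)$. Also $S_{\hat h}(t)\le\min(mt/k,k^2)$ for $t\ge k$. Hence $\pi_H(\hat h)=O(m\log k/k)$, and

$$\pi_H(q)-O(\log k/\sqrt k)\le\pi_H(\hat h)\le\pi_H(p).$$

By Fact 4, $|Y-H_0(p)|=O(\log k/\sqrt k)$ with probability $1-\delta$. This completes the proof. ∎

## D Zipf's law

Efron and Thisted [3] asked how large a vocabulary can be inferred from a text. For independent draws from Zipf's law, the best assumption-free answer has a closed form. Fix $0<\alpha<1$, and let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of the Bessel function $J_{-\alpha}$.

**Theorem 3.** *Let $p_i\propto i^{-1/\alpha}$ for $i\ge1$, and let $m=S_p(k)$. Run Algorithm 1 with $X=(0,1]$ and $\delta=1/\log k$, and put*

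$$n^*=\Gamma(1-\alpha)\Big(\frac{\log m}{4}\Big)^{\alpha}m .$$

*As $k\to\infty$:*

*(a) In probability, $|\hat h|/n^*\to1$, and the law of $xk\log m$ under $\hat h/|\hat h|$ converges weakly to the law with atoms $\zeta_l^2$ and weights proportional to $\zeta_l^{-2\alpha-2}J_{-\alpha}'(\zeta_l)^{-2}$.*

*(b) There are distributions of support size at most $(1+o(1))n^*$ whose $k$-sample fingerprints are within $o(1)$ of that of $p$ in total variation.*

By (b), no label-invariant method can certify asymptotically more species from the same sample. For $\alpha=1/2$, the bound is $\frac12m\sqrt{\pi\log m}$, and the steps cluster at $(l-\frac12)^2\pi^2/(k\log m)$. For every $\alpha$, the intervals (1) locate probabilities to within a constant factor at ranks of order $m\log^\alpha m$, although only about $m$ elements are seen.

### D.1 The limiting histogram

In this section histograms may live on $(0,\infty)$. For a constant $B$, we have $p(x,\infty)=Bx^{-\alpha}+O(1)$, and so $m\sim B\,\Gamma(1-\alpha)k^\alpha$. Define $\eta$ by $\eta(x,\infty)=Bx^{-\alpha}$. For $a>0$, let $\rho_a$ have weight

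$$4\alpha Ba^{2\alpha}\zeta_l^{-2\alpha-2}J'_{-\alpha}(\zeta_l)^{-2}$$

at $\zeta_l^2/a^2$. Put $\Psi_h(\tau)=\int(1-\cos\tau\sqrt x)\,dh$ and $\Lambda=k\log m$.

**Lemma 10.** *We have $\Psi_{\rho_a}=\Psi_\eta$ on $[0,2a]$ and $|\rho_a|=B\,\Gamma(1-\alpha)^2(a/2)^{2\alpha}$. If a positive measure $\rho$ on $[0,\infty)$ has total mass at most $|\rho_1|$ and $\Psi_\rho=\Psi_\eta$ on $[0,2]$, then $\rho=\rho_1$.*

*Proof.* The Bessel quadrature formula [21, 22] states the following. If $\nu>-1$, and $E$ is even, entire of exponential type at most $2a$, and $O(|\theta|^{-s})$ on $\mathbb R$ for some $s>2\nu+2$, then

$$\int_0^\infty E(\theta)\theta^{2\nu+1}d\theta=\frac2{a^{2\nu+2}}\sum_{\zeta>0:\,J_\nu(\zeta)=0}\frac{\zeta^{2\nu}}{J_\nu'(\zeta)^2}\,E(\zeta/a).$$

Taking $\nu=-\alpha$ and $E(\theta)=(1-\cos\tau\theta)/\theta^2$ proves the first claim.

The meromorphic function $z^{-2\alpha-1}J_\alpha(z)/J_{-\alpha}(z)$ is $O(|z|^{-2\alpha-1})$ on large circles midway between its poles, so its residues sum to zero. The residue at $0$ is $4^{-\alpha}\Gamma(1-\alpha)/\Gamma(1+\alpha)$. By the Wronskian identity, the residue at each of $\pm\zeta_l$ is

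$$-\tfrac2\pi\sin(\pi\alpha)\,\zeta_l^{-2\alpha-2}J'_{-\alpha}(\zeta_l)^{-2}.$$

The reflection formula for $\Gamma$ now gives $|\rho_a|$.

For the last claim, add an atom at $0$ to $\rho$ to get $\rho'$ of mass $|\rho_1|$. In the variable $\theta=\sqrt x$, the measures $\rho'$ and $\rho_1$ have the same cosine transform on $[0,2]$. By the Paley–Wiener theorem, they give the same integral to every even integrable entire function of type at most $2$.

Let $u(\theta)=\theta^\alpha J_{-\alpha}(\theta)$. It is even and entire of type $1$, with $u(0)\ne0$. Apply the preceding observation to

$$u((1-\epsilon)\theta)^2\Big(\frac{\sin(\epsilon\theta/2)}{\epsilon\theta/2}\Big)^4,\qquad 0<\epsilon<\tfrac12 .$$

These functions are uniformly $O((1+\theta)^{\max(0,2\alpha-1)})$, while $\zeta_l\asymp l$ and the $l$th weight of $\rho_1$ is $O(l^{-2\alpha-1})$. As $\epsilon\to0$, dominated convergence for $\rho_1$ and Fatou's lemma for $\rho'$ give $\int u^2d\rho'=0$. So $\rho'$ is supported on the points $\zeta_l^2$, and $\rho'=\rho$. The functions $u^2/(\theta^2-\zeta_l^2)^2$ show that its weights are those of $\rho_1$. ∎

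In particular, $|\rho_{\sqrt\Lambda}|\sim n^*$, and $m=o(\Lambda^\alpha)$.

### D.2 Proof of Theorem 3

The comparison of fingerprints below follows the method of [1]. We use the central limit theorem of [23, Theorem 1]: a sum of independent vectors with values in $\{0,\mathbf e_1,\dots,\mathbf e_N\}$, whose covariance has least eigenvalue $\sigma^2$, is within $O(N^{7/2}\sigma^{-1/10})$ in total variation of the rounded Gaussian with the same mean and covariance. The bound does not involve the number of summands, so it extends to infinite sums with finite mean.

**Part (b).** Fix $\beta\in(0,1/3)$, and let $a^2=(1+3\beta)\Lambda$ and $\rho=\rho_a$. We first show that, uniformly for $j\ge1$ and $k\le K\le3k$,

$$\Big|\int\mathrm{poi}(Kx,j)\,d(\rho-\eta)\Big|\le m^{1+o(1)}e^{-a^2/(2K)}. \tag{9}$$

The entire function $E(\theta)=\mathrm{poi}(\theta^2,j)$ satisfies $|E(\theta+iv)|=e^{2v^2}\mathrm{poi}(\theta^2+v^2,j)$. The last factor has integral at most $3$ over $\theta\in\mathbb R$. Shifting the contour by $\tau/4$ bounds the Fourier transform by $|\hat E(\tau)|\le3e^{-\tau^2/8}$. Since $E(0)=0$, the integral in (9) equals

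$$-\frac1\pi\int_0^\infty\hat E(\tau)\,(\Psi_\rho-\Psi_\eta)(\tau\sqrt K)\,d\tau .$$

The second factor vanishes for $\tau\le2a/\sqrt K$ and is $O(m\tau^{2\alpha})$ beyond. This proves (9).

Put $\psi(x)=e^{-\beta kx}$, $\nu=(1-\psi)\eta+\psi\rho$, and $R=2\log m/(\beta k)$. Let $w$ have the same elements as $p$ above $R$, and have $\lfloor\nu(x,R]\rfloor$ elements in $(x,R]$ for each $x<R$. Since $\psi\le m^{-2}$ above $R$,

$$(w-p)(x,\infty)=\int_{(x,\infty)}\psi\,d(\rho-\eta)+O(1)\qquad\text{for all }x>0. \tag{10}$$

We have $|w|\le|\rho|+O(m)$. In both $p$ and $w$, the elements of weight at most $R$ have total weight at most $m^{1+o(1)}/k=o(1)$.

Give each weight $x$ a $\mathrm{Poi}(Kx)$ count, where $K=(1+\beta)k$, and put $N=\lceil10KR\rceil=O(\log m)$. With probability $1-o(1)$, no element of weight at most $R$ has count above $N$. Condition on which of the shared elements have counts above $N$, and on those counts. It suffices to compare the two conditional laws of $(\mathcal F_1,\dots,\mathcal F_N)$.

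The shared elements contribute equally to the two means and covariances. Up to constant factors at most $1$,

- $\psi(x)\,\mathrm{poi}(Kx,j)$ equals $\mathrm{poi}((1+2\beta)kx,j)$;
- $\psi(x)\,\mathrm{poi}(Kx,j)\,\mathrm{poi}(Kx,j')$ equals $\mathrm{poi}((2+3\beta)kx,j+j')$.

Poisson functions and their products have variation at most $2$, so the error term in (10) contributes $O(1)$. By (9), the means differ entrywise by at most $m^{1/2-\beta/(2+4\beta)+o(1)}$, and the covariances by at most $m^{3/4+o(1)}$.

For each $j\le N$, the distribution $p$ has $m^{1-o(1)}$ elements with $Kp_i\in[j-\frac12,j]$. Each takes each of the values $j-1$ and $j$ with probability $\Omega(N^{-1/2})$. With probability $1-o(1)$, for every $j$ the conditioning leaves $m^{1-o(1)}$ of them unrevealed, and it can only increase these two probabilities. Hence for $v\in\mathbb R^N$, with $v_0=0$,

$$\operatorname{Var}\Big(\sum_jv_j\mathcal F_j\Big)\ge m^{1-o(1)}\sum_j(v_j-v_{j-1})^2\ge m^{1-o(1)}\|v\|^2 .$$

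Since the covariances are close, both have least eigenvalue at least $m^{1-o(1)}$. The two Gaussians are therefore within $o(1)$ in total variation. By the central limit theorem, so are the fingerprints.

Both samples contain at least $k$ draws with probability $1-o(1)$. Subsampling, and letting $\beta\to0$ sufficiently slowly, proves (b) for the normalization of $w$.

**Part (a).** The distribution from (b) is plausible with probability $1-o(1)$ for its own samples, and hence for samples from $p$. So with probability $1-o(1)$, the sample from $p$ is faithful and $|\hat h|\le(1+o(1))n^*$. Fix any sequence of such samples.

Fix $\tau<2$, choose $\beta>0$ with $\tau^2<4(1-\beta)$, and put $\sigma=\tau\sqrt{\log m}$. Expand

$$e^{-\beta y}(1-\cos\sigma\sqrt y)=\sum_{j\ge1}a_j\,\mathrm{poi}(y,j).$$

On the circle $|y|=j/(1-\beta)$, writing $v=\operatorname{Im}\sqrt y$, we have

$$\big|e^{(1-\beta)y}(1-\cos\sigma\sqrt y)\big|\le2e^{\,j-2(1-\beta)v^2+\sigma|v|}\le2e^{\,j+\sigma^2/(8(1-\beta))}.$$

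Cauchy's estimate gives $|a_j|\le2e\sqrt j\,(1-\beta)^jm^{\tau^2/(8(1-\beta))}$. By Lemma 6, $|F_j(\hat h)-F_j(p)|=O(j^3\sqrt m\log k)$. So the integrals of this function of $y=kx$ against $\hat h$ and $p$ differ by $o(m)$. Removing the factor $e^{-\beta y}$ costs at most $2S_{\hat h}(k)+2S_p(k)\le4m$. Consequently

$$\Lambda^{-\alpha}\Psi_{\hat h}(\tau\sqrt\Lambda)=\Lambda^{-\alpha}\Psi_p(\tau\sqrt\Lambda)+o(1)\longrightarrow\Psi_\eta(\tau)\qquad(0\le\tau<2).$$

Rescale $\hat h$ by multiplying locations by $\Lambda$ and weights by $\Lambda^{-\alpha}$. The rescaled measures have mass at most $|\rho_1|+o(1)$. They are tight by the usual characteristic function inequality, because $\Psi_\eta(\tau)\to0$ as $\tau\to0$. By Lemma 10, every subsequential limit equals $\rho_1$. This proves (a). ∎
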